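# Generic Consensus and Strong Diversity of Heterogeneous Belief Systems in Influence Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-dimensional DeGroot model, each individual averages the opinions of his or her neighbours and passes the result through a personal logic matrix. Ye, Liu, Wang, Anderson and Cao characterised consensus when all logic matrices share a zero pattern and the topics being depended upon are already in consensus. We remove both hypotheses, at the cost of a null set of exceptions. Fix any strongly connected network with positive self-weights and any signs for the logic matrices, which have positive diagonals and unit absolute row sums. We determine, in polynomially many operations, which individuals agree on which topics for almost all magnitudes and initial opinions. Suppose further that the influence matrix has rank at least two and that every individual can trace every topic to an axiomatic one, as happens under a common zero pattern. Then a structural balance test decides each topic: either it always reaches a consensus, or almost surely no two individuals agree on it. In this setting, the conjecture of Ye et al. that disagreement spreads to all dependent topics holds generically, although we show that it is false as stated. For prescribed logic matrices, we also give an exact condition for a topic to reach a consensus in every population built from them.

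**Index Terms:** opinion dynamics, belief systems, influence networks, structural balance, generic properties.

## I. Introduction

A basic problem in opinion dynamics is to explain why people who keep influencing one another continue to disagree. Repeated averaging, as in the DeGroot model [1], produces a consensus on every strongly connected aperiodic network. Disagreement therefore needs a further mechanism, such as attachment to initial opinions [2] or antagonism [3].

Another mechanism appears when several related topics are discussed together. In [4], [5], the relations between topics are encoded in a *logic matrix*, which represents a belief system. A logic matrix common to all individuals is treated by graph-theoretic methods in [6]. Building on [7], Ye, Liu, Wang, Anderson and Cao [8] showed that heterogeneous logic matrices can sustain disagreement without any stubbornness. They proved that irreducible logic matrices give a consensus on every topic. For reducible matrices, they gave necessary and sufficient conditions for a strongly connected block of topics to reach a consensus.

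Three questions remain open in [8]. First, all logic matrices are required to have the same zero pattern. Second, the conditions apply to a block only if the topics on which it depends are in consensus. It is conjectured in [8, Remark 3] that otherwise every topic of the block ends in disagreement. Third, the theorems establish only that consensus fails. The emergence of *strong diversity*, meaning a range of distinct opinions rather than a few clusters, is supported by simulations. Subsequent studies concern continuous time [9], modulus consensus in time-varying models [10], and social power in signed networks [11]. To our knowledge, they do not answer these questions.

This paper addresses all three, keeping the other standing assumptions of [8]. For every network and every sign pattern, we identify a *conflict set* of topic–individual pairs. When the magnitudes and initial opinions have a joint density, so do the limiting opinions on this set. On each topic, the set determines whether consensus is generic and, if not, what the clusters are (Theorem 1).

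The answer becomes a balance test on the topics if each individual can trace every topic to an axiomatic one and the influence matrix has rank at least two. A topic failing the test almost surely ends with as many opinions as there are individuals (Theorem 2). This proves the conjecture generically under those hypotheses, and examples show that none of the qualifications can be deleted. We also give a graphical criterion for arbitrary sign patterns and almost all influence weights (Theorem 3). Under a common zero pattern, two generic belief systems already produce strong diversity on the failing topics, for almost all influence weights (Theorem 4). Finally, we characterise, without genericity, the topics that reach a consensus in every population built from given logic matrices (Theorem 5).

Several tools are borrowed. The convergence argument is standard for signed networks [3], [12], whose relevance was observed in [8]. Varying one row of weights at a time is closely related to the line theorem and the affine subspaces of Dadashi et al. [13] for Markov decision processes. Disjoint paths are the classical tool for generic properties of structured systems [14], and path domination is used in [15] to find clusters in the Friedkin–Johnsen model. The subspace iteration behind Theorem 5 is the one used to test equivalence of probabilistic automata [16].

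Section II sets up the problem, Section III states the results, and Section IV gives examples. Section V concludes, and the proofs are in the Appendix.

## II. Background and Formal Problem Statement

We write $\mathbf 1$ for the all-ones vector, $e_k$ for the $k$th unit vector, $\rho(M)$ for the spectral radius of $M$, and $|M|$ for its entrywise absolute value.

### A. Graph Theory

The graph $\mathcal G[M]$ of a square matrix has an arc $i\to j$, with the sign of $m_{ij}$, whenever $m_{ij}\ne0$. Arcs thus point from a variable to those on which it depends, which reverses the convention of [8]. A path is a walk without repeated vertices, and may have length zero. The sign of a walk is the product of the signs of its arcs.

A strongly connected component is *closed* if no arc leaves it. A *signature* of a vertex set is an assignment $\sigma_p\in\{\pm1\}$ such that each arc $p\to q$ inside the set has sign $\sigma_p\sigma_q$. The set is *balanced* if it has a signature.

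### B. The Multi-Dimensional DeGroot Model

Individuals $\mathcal I=\{1,\dots,n\}$, with $n\ge2$, discuss topics $\mathcal J=\{1,\dots,m\}$. The opinion vector $x_i(t)\in\mathbb R^m$ of individual $i$ obeys
$$x_i(t+1)=\sum_{j=1}^n w_{ij}\,C_i\,x_j(t),\tag{1}$$
where $W=[w_{ij}]$ is the influence matrix and $C_i=[c_{pq,i}]$ is the logic matrix of $i$.

**Assumption 1.** For all $i$ and $p$, we have $c_{pp,i}>0$ and $\sum_q|c_{pq,i}|=1$.

**Assumption 2.** $W$ is row-stochastic and irreducible, with positive diagonal.

Both assumptions are made in [8]. We do not impose its common zero pattern unless we say so.

A *node* is a pair $v=(p,i)\in\mathcal J\times\mathcal I$. Let $y_v=y_{p,i}$ be the opinion of $i$ on $p$, and let $y_p=(y_{p,i})_{i\in\mathcal I}$. Then (1) reads $y(t+1)=Ay(t)$, where the entry of $A$ in row $(p,i)$ and column $(q,j)$ is $c_{pq,i}w_{ij}$. Since $|A|$ is row-stochastic, the cube $[-1,1]^{nm}$ is invariant.

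The *joint logic graph* $\mathcal H$ is the union of the signed graphs $\mathcal G[C_i]$. If two individuals give an arc opposite signs, both copies are kept. A topic is *axiomatic* if it lies in a closed component of $\mathcal H$, and *derived* otherwise. Nodes inherit these names from their topics, and $\mathcal D$ denotes the set of derived nodes. We write $\mathcal U_p$ for the set of topics reachable from $p$ in $\mathcal H$, including $p$.

Let $\mathcal K_1,\dots,\mathcal K_b$ be the balanced closed components, and fix a signature $\sigma$ on each. For $\alpha\in\mathbb R^b$ and axiomatic $p$, put $\eta_p(\alpha)=\sigma_p\alpha_l$ if $p\in\mathcal K_l$, and $\eta_p(\alpha)=0$ if the component of $p$ is unbalanced.

### C. Objective Statement

The *sign pattern* is the array $s_{pq,i}=\operatorname{sgn}c_{pq,i}$. Given the sign pattern, the nonzero magnitudes $|c_{pq,i}|$ form a vector $\theta$ in a product $\Theta$ of open simplices, one for each node. The stochastic matrices with a given graph also form such a product. Null sets and densities refer to Lebesgue measure on the affine hull.

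For fixed $W$ and a fixed sign pattern, a property holds *always* if it holds for every pair $(\theta,y(0))$. It holds *almost never* if it holds only on a null set of pairs.

**Objective 1.** Given $W$ and a sign pattern, determine which topics always reach a consensus. For the other topics, determine which individuals agree in the limit for almost all $(\theta,y(0))$.

## III. Main Results

### A. Convergence

We begin with a routine extension of [8, Theorems 2 and 3] to unequal zero patterns.

**Lemma 1.** *Under Assumptions 1 and 2, $y(t)$ converges exponentially. Its limit $y^*$ is the unique solution of*
$$y=Ay,\qquad y_p=\eta_p(\alpha)\mathbf 1\ \text{ for every axiomatic }p,\tag{2}$$
*where, for given $W$ and $\theta$, the vector $\alpha\in\mathbb R^b$ is a surjective linear function of $y(0)$.*

We call $\alpha$ the vector of *axiomatic values*, and denote the solution of (2) by $y(\theta,\alpha)$.

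**Remark 1.** The equations (2) for a set $\mathcal T$ of derived topics determine their limits from those of the other topics. Hence all topics of $\mathcal T$ reach a consensus if and only if some $\phi\in\mathbb R^{\mathcal T}$ satisfies
$$\phi_p=\sum_{q\in\mathcal T}c_{pq,i}\phi_q+\sum_{q\notin\mathcal T}c_{pq,i}(Wy_q^*)_i\qquad(p\in\mathcal T,\ i\in\mathcal I).$$
When the outside topics occurring here are in consensus, $W$ drops out, and this is the criterion of [8, Theorems 4 and 5]. Otherwise it involves both $W$ and the unknown vectors $y_q^*$. The results below avoid these vectors.

### B. Consensus and Clusters of Each Topic

The *inputs* of a node $v=(p,i)$ at $y$ are the numbers
$$\ell_{v,q}(y)=s_{pq,i}(Wy_q)_i,\qquad\text{for those $q$ with }s_{pq,i}\ne0.$$
The updated opinion is their weighted average:
$$(Ay)_v=\sum_q|c_{pq,i}|\,\ell_{v,q}(y).\tag{3}$$

**Definition 1 (Conflict Set).** A derived node is *conflicted at $y$* if its inputs at $y$ are not all equal. The *conflict set* $\mathcal F$ consists of the derived nodes that are conflicted at $y(\theta,\alpha)$ for at least one $(\theta,\alpha)$. We put $\mathcal F_p=\{i:(p,i)\in\mathcal F\}$.

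For nonempty $R\subseteq\mathcal I$, let $P[R]$ be the $n\times|R|$ matrix of hitting probabilities. Its $(i,r)$ entry is the probability that the Markov chain with transition matrix $W$, started at $i$, makes its first visit to $R$ at $r$, with time zero included. Thus $P[R]\xi$ is the unique vector $z$ that equals $\xi$ on $R$ and satisfies $z_i=(Wz)_i$ outside $R$.

For $X\subseteq\mathcal D$, let $\mathcal L(\theta,X)$ be the space of vectors $y$ that satisfy (2), for some $\alpha$, with the equations $y_v=(Ay)_v$ for $v\in X$ omitted.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $W$ and the sign pattern.*

1. *If $\mathcal F_p=\emptyset$, then $y_p^*$ is always a multiple of $\mathbf 1$. Otherwise, it always holds that*
$$y_p^*=P[\mathcal F_p]\,(y^*_{p,r})_{r\in\mathcal F_p}.\tag{4}$$
2. *If $(\theta,y(0))$ is random with a joint density, then $(\alpha,(y_v^*)_{v\in\mathcal F})$ has a joint density on $\mathbb R^{b+|\mathcal F|}$.*
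3. *Topic $p$ reaches a consensus always if $|\mathcal F_p|\le1$, and almost never otherwise. If $\mathcal F_p\neq\emptyset$, then $y^*_{p,i}=y^*_{p,j}$ holds always if rows $i$ and $j$ of $P[\mathcal F_p]$ coincide, and almost never otherwise.*
4. *Choose any $\theta^0\in\Theta$. Put $X_0=\emptyset$, and let $X_{k+1}$ be the set of derived nodes conflicted at some point of $\mathcal L(\theta^0,X_k)$. Then $X_{nm}=\mathcal F$. In particular, $\mathcal F$ is computable with a number of arithmetic operations polynomial in $n$ and $m$.*

The conflict set has a simple description under one further hypothesis, which holds whenever the $C_i$ share a zero pattern.

**Assumption 3.** For every individual $i$ and derived topic $p$, the graph $\mathcal G[C_i]$ has a path from $p$ to an axiomatic topic.

**Definition 2 (Coherent Topic).** Topic $p$ is *coherent* if one of the following holds, and *incoherent* otherwise:

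- (a) $\mathcal U_p$ contains no balanced closed component;
- (b) $\mathcal U_p$ is balanced in $\mathcal H$ and contains exactly one closed component.

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $W$ and the sign pattern. Then each $\mathcal F_p$ is either $\emptyset$ or $\mathcal I$. If $\operatorname{rank}W\ge2$, then $\mathcal F_p=\emptyset$ if and only if $p$ is coherent, and the following hold.*

1. *A coherent topic always reaches a consensus. The value is $0$ in case (a). In case (b) it is $\tau_p\alpha_l$, where $\mathcal K_l\subseteq\mathcal U_p$ and $\tau$ is the signature of $\mathcal U_p$ extending $\sigma$.*
2. *For almost all $(\theta,y(0))$, the numbers $y^*_{p,i}$, with $p$ incoherent and $i\in\mathcal I$, are pairwise distinct.*

The rank condition excludes only networks in which all rows of $W$ are identical. We can now settle the conjecture of [8, Remark 3].

**Corollary 1.** *Let Assumptions 1–3 hold and $\operatorname{rank}W\ge2$. For almost all $(\theta,y(0))$, whenever a topic $q$ fails to reach a consensus, every topic $p$ with $q\in\mathcal U_p$ ends with $n$ distinct opinions.*

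Examples 1 and 2 show that the conjecture fails without the rank condition, or with "all" in place of "almost all". Both use lower triangular logic matrices with a common zero pattern.

Without Assumption 3, the outcome can depend on where individuals sit in the network. To describe it, we build a signed graph $\Gamma$. For each derived node it has an *opinion vertex* $(p,i)$ and a *perception vertex* $[p,i]$, the latter representing $(Wy_p)_i$. It also has *terminals* $\omega_0,\dots,\omega_b$. There is a positive arc $[p,i]\to(p,j)$ whenever $w_{ij}>0$. Each $q$ with $s_{pq,i}\ne0$, including $q=p$, contributes one arc leaving $(p,i)$:

- to $[q,i]$, with sign $s_{pq,i}$, if $q$ is derived;
- to $\omega_l$, with sign $s_{pq,i}\sigma_q$, if $q\in\mathcal K_l$;
- to $\omega_0$, with positive sign, otherwise.

A vertex is *neutral* if it reaches none of $\omega_1,\dots,\omega_b$. A vertex $d$ *governs* $v$ with sign $s$ if every path from $v$ to a terminal contains $d$, and every walk from $v$ ending at its first visit to $d$ has sign $s$. Each vertex governs itself with positive sign.

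**Theorem 3.** *Let $\mathcal G$ be a strongly connected graph on $\mathcal I$ with all self-loops. For almost all stochastic $W$ with graph $\mathcal G$, the following holds for every sign pattern allowed by Assumption 1 and every nonempty set $S$ of derived nodes. If all nodes of $S$ are neutral, or one vertex governs them all with the same sign, then their limits always coincide. Otherwise their limits almost never all coincide.*

Taking $S=\{p\}\times\mathcal I$ decides consensus on $p$. Taking pairs gives the clusters.

### C. Shared and Prescribed Logic Matrices

So far, each individual's magnitudes have varied separately. Populations sharing a few belief systems form a null set in that description, so they need their own argument.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let the $C_i$ share a zero pattern. Partition $\mathcal I$ into at least two nonempty groups, each using a single logic matrix. Fix the signs of these matrices and the graph $\mathcal G$ of $W$. For almost all choices of $W$, the groups' magnitudes and $y(0)$, every incoherent topic ends with $n$ distinct opinions.*

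We turn to logic matrices whose entries are prescribed exactly. A *population built from* $C_1,\dots,C_n$ is a finite network satisfying Assumption 2 in which everyone uses one of these matrices and each matrix is used. All such populations have the same joint logic graph.

**Theorem 5.** *Let $C_1,\dots,C_n$ satisfy Assumption 1, and let $\bar C=\frac1n\sum_iC_i$. Given $\alpha$, there is a unique $u\in\mathbb R^m$ with $\bar Cu=u$ and $u_q=\eta_q(\alpha)$ for all axiomatic $q$. Topic $p$ reaches a consensus in every population built from the $C_i$ with axiomatic values $\alpha$ if and only if*
$$(C_{i_1}\cdots C_{i_h}u)_p=u_p\qquad\text{for all }h\le m\text{ and }i_1,\dots,i_h\in\mathcal I.\tag{5}$$
*The consensus value is then $u_p$. If (5) fails, consensus fails in some population of at most $n+m$ individuals. Condition (5) can be tested in polynomially many arithmetic operations.*

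If $C_iu$ and $u$ agree on $\mathcal U_p$ for all $i$, then (5) holds. This is the case in which the conditions of [8] succeed on every component of $\mathcal U_p$. Example 2 satisfies (5) although two topics of $\mathcal U_p$ are in disagreement.

### D. Discussion and Social Interpretations

In [8], disagreement is attributed to tension between social influence and logical consistency. Theorem 1 counts its effect: each node of the conflict set adds exactly one degree of freedom to the limiting configuration. At every other node, the individual simply adopts the average opinion of his or her neighbours.

Under the hypotheses of Theorem 2, a robust nonzero consensus requires a topic to rest on one axiomatic component, with all chains of reasoning agreeing in sign. Otherwise the generic outcome is either universal neutrality or complete fragmentation. Robust clusters of intermediate size require Assumption 3 to fail, as in Example 3. These statements concern distinctness, and give no lower bound on the gaps between opinions.

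## IV. Examples

In Examples 1–3, topic 1 is the only axiomatic topic and its value $\alpha$ is nonzero. The numbers $\delta_i\in\{\pm1\}$ take both signs.

**Example 1 (Rank one).** For arbitrary $a_i,d_i\in(0,1)$, let
$$C_i=\begin{bmatrix}1&0&0\\ \delta_ia_i&1-a_i&0\\0&d_i&1-d_i\end{bmatrix}.$$
A consensus value on topic 2 would equal $\delta_i\alpha$ for every $i$, so topic 2 is in disagreement. If $W=\mathbf 1\gamma^\top$ for a positive probability vector $\gamma$, then $y_3^*=(\gamma^\top y_2^*)\mathbf 1$ solves the equations of topic 3. Thus topic 3 reaches a consensus for all magnitudes.

If instead $W$ is arbitrary and $d_i=0$ for $i\ge2$, then $y_3^*=(Wy_2^*)_1\mathbf 1$. Hence Assumption 3 cannot be deleted from Corollary 1 either.

**Example 2 (Cancellation).** Let $W$ be any matrix satisfying Assumption 2, and let
$$C_i=\frac14\begin{bmatrix}4&0&0&0\\2\delta_i&2&0&0\\-2\delta_i&0&2&0\\1&1&1&1\end{bmatrix}.$$
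Topics 2 and 3 are in disagreement, as above. Uniqueness gives $y_3^*=-y_2^*$, so $4y_4^*=\alpha\mathbf 1+Wy_4^*$. Therefore topic 4 reaches a consensus at $\alpha/3$.

**Example 3 (Clusters).** Let $m=2$. Individuals in a set $R$ use the upper left $2\times2$ block of the matrix in Example 1, with both signs present. All others use the identity matrix, so $\mathcal F_2\subseteq R$. Consensus on topic 2 is impossible, so $\mathcal F_2\ne\emptyset$. An individual in $R\setminus\mathcal F_2$ would always have $y^*_{2,i}=\delta_i\alpha$, contradicting items 1 and 2 of Theorem 1. Hence $\mathcal F_2=R$. On a directed ring with self-loops, each individual adopts the opinion of the first member of $R$ that he or she reaches. Generically there are exactly $|R|$ clusters.

**Example 4 (Two belief systems).** In the first simulation of [8, Section IV], six individuals share two logic matrices. Topics 1 and 2 are coherent. The sets $\{1,2,3\}$ and $\{2,4,5\}$ are unbalanced, so topics 3–5 are incoherent. The consensus seen there on topics 4 and 5 is therefore exceptional. By Theorem 4, almost all weights and initial opinions with the same graph, signs and groups give six distinct opinions on each of topics 3–5.

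## V. Conclusion

We have determined the generic consensus and cluster structure of the multi-dimensional DeGroot model under Assumptions 1 and 2, without a common zero pattern or any hypothesis on upstream topics. With Assumption 3 and $\operatorname{rank}W\geq2$, a balance test separates guaranteed consensus from generic strong diversity, and disagreement generically spreads to every dependent topic. Quantitative bounds on the gaps, and an extension of Theorem 4 to unequal zero patterns, are left open.

## Appendix

We use the following standard facts.

- **(S1)** Suppose $M\ge0$ has row sums at most one, and every index has a path in $\mathcal G[M]$ to a row with sum below one. Then $\rho(M)<1$. The same holds for every principal submatrix of any $M'$ with $|M'|\le M$.
- **(S2)** A rational function on a relatively open convex set vanishes either identically or only on a null set.
- **(S3)** (Menger's theorem [17].) For vertex sets $E,T$ of a finite digraph, the maximum number of vertex-disjoint paths from $E$ to $T$ equals the minimum size of a vertex set meeting all such paths.

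Let $Q$ be the principal submatrix of $A$ indexed by $\mathcal D$.

**Lemma 2.** *Let Assumption 1 hold. Let $W$ be any stochastic matrix for which every derived node reaches an axiomatic node in $\mathcal G[A]$. Then $\rho(Q)<1$, and every principal submatrix of $I-Q$ is nonsingular. System (2) has a unique solution. It is linear in $\alpha$, is rational and continuous in $(W,\theta)$, and satisfies $\|y\|_\infty\le\|\alpha\|_\infty$.*

*Proof.* The first two claims follow from (S1) applied to $|Q|$. For axiomatic $p$ we have $\sum_qc_{pq,i}\eta_q(\alpha)=\eta_p(\alpha)$, so the prescribed entries satisfy their equations. The remaining equations have the invertible coefficient matrix $I-Q$. For the bound, start with the prescribed axiomatic entries and zero derived entries, and iterate $A$. The iterates converge to the solution, and $\|A\|_\infty=1$. ∎

### A. Proof of Lemma 1

Each *layer* $\{p\}\times\mathcal I$ is strongly connected in $\mathcal G[A]$, with positive arcs and self-loops. An arc of sign $s$ leads from layer $p$ to layer $q$ exactly when $\mathcal H$ has an arc $p\to q$ of sign $s$. Hence Lemma 2 applies. The closed components of $\mathcal G[A]$ are the sets $\mathcal K\times\mathcal I$, with $\mathcal K$ a closed component of $\mathcal H$. Let $A_{\mathcal K}$ be the corresponding block of $A$.

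If $\mathcal K=\mathcal K_l$, then $A_{\mathcal K}=\Sigma|A_{\mathcal K}|\Sigma$, where $\Sigma$ is diagonal with entry $\sigma_p$ on layer $p$. The matrix $|A_{\mathcal K}|$ is stochastic and primitive. Thus $y_p(t)\to\sigma_p\alpha_l\mathbf 1$ exponentially, where $\alpha_l$ is a nonzero linear function of the initial opinions on $\mathcal K_l$. These functions involve disjoint variables, so $y(0)\mapsto\alpha$ is onto.

Let $\mathcal K$ be unbalanced, and suppose $A_{\mathcal K}z=\mu z$ with $z\neq0$ and $|\mu|=1$. Scale $z$ so that $\|z\|_\infty=1$ and some entry equals $1$. Whenever $|z_v|=1$, equality in the triangle inequality gives $sz_{v'}=\mu z_v$ for every arc $v\to v'$ of sign $s$. The self-loop gives $\mu=1$. By strong connectivity, $z$ has entries $\pm1$, is constant on layers, and defines a signature of $\mathcal K$. This is impossible. Since $\|A_{\mathcal K}\|_\infty=1$, we conclude that $\rho(A_{\mathcal K})<1$.

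Finally, the derived entries obey a linear recursion with $\rho(Q)<1$ and an exponentially convergent input. They therefore converge exponentially, and the limit solves (2). ∎

By surjectivity and Fubini's theorem, a null set of pairs $(\theta,\alpha)$ pulls back to a null set of pairs $(\theta,y(0))$. The same holds when $W$ also varies, or when $\theta$ consists of group magnitudes. We may therefore work with $\alpha$ in place of $y(0)$.

### B. Proof of Theorem 1

If $b=0$, all limits vanish, every $X_k$ and $\mathcal F$ are empty, and there is nothing to prove. Assume $b\ge1$. By Lemma 2, for every $X\subseteq\mathcal D$ the map
$$\mathcal L(\theta,X)\to\mathbb R^{b+|X|},\qquad y\mapsto(\alpha,y_X)\tag{6}$$
is a linear isomorphism.

*Item 2.* For each $v=(p,i)\in\mathcal F$, choose $q_v$ such that
$$\Delta_v(\theta,\alpha)=\ell_{v,q_v}(y(\theta,\alpha))-\ell_{v,p}(y(\theta,\alpha))$$
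is not identically zero. By (S2), the set $\Omega$ on which every $\Delta_v$ is nonzero is open and has full measure.

Let $\partial_v$ be the derivative that increases $|c_{pq_v,i}|$ and decreases $c_{pp,i}$ at unit rate, with $\alpha$ fixed. This direction is tangent to $\Theta$. Differentiating (2) and using (3) gives
$$\partial_vy_{\mathcal D}=Q\,\partial_vy_{\mathcal D}+\Delta_ve_v,\qquad\text{so}\qquad\partial_vy_{\mathcal D}=\Delta_v(I-Q)^{-1}e_v.$$
Consider $\Psi(\theta,\alpha)=(\alpha,y_{\mathcal F}(\theta,\alpha))$. Its Jacobian with respect to $\alpha$ and the directions $\partial_v$ is block triangular. By Jacobi's complementary minor identity, its determinant is
$$\det\big[(I-Q)^{-1}\big]_{\mathcal F,\mathcal F}\prod_{v\in\mathcal F}\Delta_v=\frac{\det(I-Q)_{\mathcal D\setminus\mathcal F,\,\mathcal D\setminus\mathcal F}}{\det(I-Q)}\prod_{v\in\mathcal F}\Delta_v,$$
where empty determinants equal one. By Lemma 2, this is nonzero on $\Omega$. So $\Psi$ is a submersion on $\Omega$, and is locally a projection in smooth coordinates. Preimages of null sets are therefore null, which proves item 2. Moreover, the image of $\Psi$ contains a nonempty open set.

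*Item 1.* Let $\mathcal L$ be the space of vectors whose axiomatic entries are as in (2), for some $\alpha$, and which satisfy
$$y_v=\ell_{v,q}(y)\quad\text{for all }v\in\mathcal D\setminus\mathcal F\text{ and all inputs of }v.\tag{7}$$
By (3) and Definition 1, $\mathcal L$ contains every $y(\theta,\alpha)$, and $\mathcal L\subseteq\mathcal L(\theta,\mathcal F)$ for every $\theta$. The image of $\mathcal L$ under (6) is a subspace containing the image of $\Psi$, so it is all of $\mathbb R^{b+|\mathcal F|}$. Hence
$$\mathcal L=\mathcal L(\theta,\mathcal F)\quad\text{for every }\theta\in\Theta.\tag{8}$$
Taking $q=p$ in (7) gives $y_{p,i}=(Wy_p)_i$ for $i\notin\mathcal F_p$. This also holds for axiomatic $p$. Since $W$ is irreducible, item 1 follows, in fact for every $y\in\mathcal L$.

*Item 3.* Equal rows of $P[\mathcal F_p]$ give equal opinions by (4). For unequal rows, agreement confines $y^*_{\mathcal F}$ to a hyperplane, which happens almost never by item 2. If $|\mathcal F_p|=1$, all rows are equal. If $|\mathcal F_p|\ge2$, the rows indexed by $\mathcal F_p$ are distinct unit vectors.

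*Item 4.* The space $\mathcal L(\theta^0,X)$ grows with $X$. Thus the $X_k$ increase, and reach a fixed set $X$ within $nm$ steps. If $X_k\subseteq\mathcal F$, then $\mathcal L(\theta^0,X_k)\subseteq\mathcal L$ by (8), and (7) gives $X_{k+1}\subseteq\mathcal F$. So $X\subseteq\mathcal F$.

Conversely, take $y\in\mathcal L(\theta^0,X)$ and $v\in\mathcal D\setminus X$. The inputs of $v$ are equal and average to $y_v$, so the equation at $v$ holds for every $\theta$. Hence $\mathcal L(\theta^0,X)\subseteq\mathcal L(\theta,X)$, with equality because the dimensions agree by (6). Every $y(\theta,\alpha)$ therefore lies in $\mathcal L(\theta^0,X)$, and $\mathcal F\subseteq X$.

Each step requires only a basis of $\mathcal L(\theta^0,X_k)$ and the inputs at its vectors. ∎

### C. Proof of Theorem 2

By (6) and (8), the $\alpha_l$ and the $y_v$ with $v\in\mathcal F$ are independent coordinates on $\mathcal L$. Regard each $y_{p,i}$ and $z_{p,i}=(Wy_p)_i$ as a linear form in these coordinates. The previous proof gives three properties, none of which needs Assumption 3.

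- **(P1)** If $\mathcal F_p=\emptyset$, all $y_{p,i}$ and $z_{p,i}$ equal one form $\beta_p$. For axiomatic $p$, it is $\eta_p(\alpha)$.
- **(P2)** If $\mathcal F_p\ne\emptyset$, each $y_{p,i}$ and $z_{p,i}$ is a convex combination of the coordinates $y_{p,r}$, $r\in\mathcal F_p$.
- **(P3)** If $(p,i)\notin\mathcal F$ and $s_{pq,i}\ne0$, then $y_{p,i}=z_{p,i}=s_{pq,i}z_{q,i}$. This includes axiomatic $p$.

Say that a combination as in (P2), or its negative, has *type $p$*. Such a form is nonzero, has no other type, and is not a form in $\alpha$ alone.

Given $(p,i)$, follow a path in $\mathcal G[C_i]$ from $p$ to an axiomatic topic. Stop at the first topic $q(i)$ that is axiomatic or satisfies $(q(i),i)\in\mathcal F$. By (P3),
$$z_{p,i}=\pm z_{q(i),i}.\tag{9}$$

*Part 1: $\mathcal F_p$ is $\emptyset$ or $\mathcal I$.* Suppose $\mathcal F_p\ne\emptyset$ and $i\notin\mathcal F_p$. Then $q(i)\ne p$. The left side of (9) has type $p$, while the right side has type $q(i)$ or involves only $\alpha$. This is a contradiction.

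*Part 2: If $\operatorname{rank}W\ge2$ and $\mathcal F_p=\emptyset$, then $p$ is coherent.* By (9), $\beta_p=\pm z_{q(i),i}$ for every $i$. Suppose some $q=q(i)$ is derived. Then $\beta_p$ has type $q$, which forces $q(j)=q$ for all $j$. By Part 1, the $n$ entries of $y_q$ are independent coordinates. The identities $(Wy_q)_j=\pm\beta_p$ then show that all rows of $W$ agree up to sign, contradicting the rank condition. So $\beta_p$ involves only $\alpha$.

For any arc $p\to q$ of $\mathcal H$, (P3) gives $z_{q,j}=\pm\beta_p$ for some $j$. Hence $\mathcal F_q=\emptyset$ by (P2). Repeating the argument gives $\mathcal F_q=\emptyset$ throughout $\mathcal U_p$, and
$$\beta_q=s\beta_r\quad\text{for every arc $q\to r$ of sign $s$ in }\mathcal U_p.$$
In particular, $\beta_q=\pm\beta_p$ on $\mathcal U_p$. If $\beta_p=0$, then $\mathcal U_p$ contains no $\mathcal K_l$, which is case (a). Otherwise the ratios $\beta_q/\beta_p$ form a signature of $\mathcal U_p$. Each closed component in $\mathcal U_p$ is then some $\mathcal K_l$ with $\alpha_l=\pm\beta_p$. There is only one such $l$, which is case (b).

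*Part 3: Coherent topics.* The equations for the topics in $\mathcal U_p$ involve no other topics. By Lemma 2, they have a unique solution for given $\alpha$. It is zero in case (a), and $y_q=\tau_q\alpha_l\mathbf 1$ in case (b). No node of these topics is conflicted at either solution. This gives $\mathcal F_p=\emptyset$ and item 1.

By Parts 1 and 2, all nodes of incoherent topics belong to $\mathcal F$. Item 2 now follows from item 2 of Theorem 1. ∎

### D. Proof of Corollary 1

If $q\in\mathcal U_p$, then $\mathcal U_q\subseteq\mathcal U_p$, and $\mathcal U_q$ contains a closed component. So coherence of $p$ implies coherence of $q$. A topic $q$ that fails to reach a consensus is incoherent, and hence so is every such $p$. Apply item 2 of Theorem 2. ∎

### E. Proof of Theorem 3

Attach to each vertex $v$ of $\Gamma$ a linear form $\lambda_v$ on $\mathcal L$. It is $y_{p,i}$ at $(p,i)$, $z_{p,i}$ at $[p,i]$, zero at $\omega_0$, and $\alpha_l$ at $\omega_l$ for $l\ge1$.

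*Sufficiency.* At a limiting configuration, the value at each nonterminal vertex is a weighted average of the signed values of its out-neighbours, with positive weights. Every vertex reaches a terminal. By (S1), these equations determine the values on any set $R$ of nonterminal vertices from the values outside $R$.

If $v$ is neutral, take $R$ to be the nonterminal vertices reachable from $v$. The solution on $R$ is zero.

If $d\ne v$ governs $v$ with sign $s$, take $R$ to be the vertices reachable from $v$ without visiting $d$. This set contains no terminal, and every arc leaving it ends at $d$. For $r\in R$, all walks from $r$ stopped at $d$ have one sign $s_r$, as is seen by prefixing a fixed walk from $v$ to $r$ in $R$. Assigning to each $r$ the value at $d$ multiplied by $s_r$ solves the equations. So the value at $v$ is $s$ times the value at $d$.

*The exceptional matrices.* Let $\Gamma_0$ be the subgraph induced by the $2n$ vertices of one derived topic $q$. Up to the label $q$, it depends only on $\mathcal G$. Consider the random walk on $\Gamma_0$ that moves from $(q,j)$ to $[q,j]$, and from there to $(q,k)$ with probability $w_{jk}$. For a nonempty set $T$ of opinion vertices, the *hitting law* of a vertex is the distribution of the first vertex of $T$ visited from it.

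Call $W$ *regular* if, for every such $T$, any two vertices joined to $T$ by vertex-disjoint paths have different hitting laws. We show that almost all $W$ with graph $\mathcal G$ are regular.

Fix $T$ and two disjoint paths, shortened so that each meets $T$ only at its end. Fix a stochastic $W^1$ with graph $\mathcal G$. Obtain $W^0$ from it by replacing row $j$ with $e_k^\top$ whenever a path uses $[q,j]\to(q,k)$. By disjointness, no row is prescribed twice. For $0<\varepsilon<1$, the matrix $(1-\varepsilon)W^0+\varepsilon W^1$ has graph $\mathcal G$. As $\varepsilon\to0$, the two hitting laws tend to different point masses. Hitting laws are rational in $W$, so by (S2) they differ almost everywhere. There are only finitely many choices of $T$ and the paths, which proves the claim.

*Necessity.* Let $W$ be regular. By Theorem 1, different forms almost never take the same value. It suffices to prove two statements:

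- (i) if $\lambda_v=0$, then $v$ is neutral;
- (ii) if $\lambda\ne0$ and $Z=\{v:\lambda_v=\pm\lambda\}$ is nonempty, then some $d\in Z$ governs each $v\in Z$ with sign $\lambda_v/\lambda_d$.

Call a nonterminal vertex $v$ *transparent* if $\lambda_v=s\lambda_{v'}$ for every arc $v\to v'$ of sign $s$. Call a vertex *special* if it is a terminal, an opinion vertex in $\mathcal F$, or a perception vertex $[q,i]$ with $\mathcal F_q\ne\emptyset$. By (P1) and (P3), every nonspecial vertex is transparent.

By (P2), the only special vertex with zero form is $\omega_0$. Every vertex reachable from one with zero form therefore has zero form, which proves (i).

For (ii), it is enough to find $d\in Z$ such that all other vertices of $Z$ are transparent. Indeed, a walk from $v\in Z$ then stays in $Z$ and meets no terminal before $d$, and its sign on reaching $d$ is $\lambda_v/\lambda_d$.

Let $E$ be the set of special vertices in $Z$. Following a path from $Z$ to a terminal shows that $E\ne\emptyset$. If $E$ contains a terminal, then by (P2) it contains nothing else, and we take this terminal as $d$.

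Otherwise, (P2) shows that all vertices of $E$ belong to one topic $q$ and have the same form, which we may take to be $\lambda$. Put $T=\{q\}\times\mathcal F_q$. By (4), the coefficient vector of $\lambda_v$ is the hitting law of $v$, for every $v\in\Gamma_0$. Regularity excludes two disjoint paths from $E$ to $T$ in $\Gamma_0$. By (S3), one vertex $d$ meets all paths from $E$ to $T$ in $\Gamma_0$.

If all paths in $\Gamma_0$ from a vertex $v$ to $T$ contain $d$, the random walk from $v$ visits $d$ no later than $T$. The strong Markov property then gives $\lambda_v=\lambda_d$. In particular, $\lambda_d=\lambda$, so $d\in Z$.

Now let $v\in E\setminus\{d\}$. We have $v\notin T$, since otherwise a path of length zero would avoid $d$. So $v$ is a perception vertex, and its outgoing arcs are positive and lie in $\Gamma_0$. Every path in $\Gamma_0$ from an out-neighbour of $v$ to $T$ contains $d$. Each out-neighbour therefore has form $\lambda$, and $v$ is transparent. This proves (ii). ∎

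### F. Proof of Theorem 4

Here $\theta$ denotes the magnitudes of the groups. Fix an incoherent topic $p$, which is necessarily derived, and two individuals $i\ne j$. By (S2), it suffices to refute the identity
$$y_{p,i}=y_{p,j}\quad\text{for all }(W,\theta,\alpha),\tag{10}$$
where $y$ solves (2). Suppose that (10) holds.

Because the zero pattern is common, any path of topics lifts to $\mathcal G[A]$ from any starting individual, whatever the stochastic matrix $W$. So Lemma 2 applies to every stochastic $W$. By continuity, (10) extends to all those whose graph is contained in $\mathcal G$.

Let $u^k\in\mathbb R^m$ be the vector of individual $k$ in the solution for $W=I$. It satisfies $C_ku^k=u^k$ and depends only on $C_k$ and $\alpha$.

*Step 1: $u^k_p$ depends on neither $k$ nor $\theta$.* Taking $W=I$ in (10) gives $u^i_p=u^j_p$. For any other $k$, take a shortest path in $\mathcal G$ from $\{i,j\}$ to $k$. By symmetry, assume it is $i=i_1\to\dots\to i_h\to k$ and avoids $j$. Let each of $i_1,\dots,i_h$ give all weight to the next individual on the path, and let all others give all weight to themselves. Then (10) becomes
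$$(C_{i_1}\cdots C_{i_h}u^k)_p=u^j_p.$$
Replace every logic matrix $C$ by $(1-\varepsilon)I+\varepsilon C$, with $0<\varepsilon<1$. This preserves Assumption 1, the signs, the groups and all the vectors $u^k$. Letting $\varepsilon\to0$ gives $u^k_p=u^j_p$.

Thus all $u^k_p$ are the same function. Different groups have disjoint sets of parameters, so this function is a linear form $\beta(\alpha)$ independent of $\theta$.

*Step 2: Each individual has a signature on $\mathcal U_p$.* Take a path from $p$ to any closed component in $\mathcal U_p$, ending at its first axiomatic topic $q$. Let the magnitudes of $C_k$ along this path tend to one. Since $C_ku^k=u^k$ and $\|u^k\|_\infty\le\|\alpha\|_\infty$, we obtain $\beta(\alpha)=\pm\eta_q(\alpha)$. As $p$ is incoherent, $\mathcal U_p$ contains some $\mathcal K_l$. Hence $\beta(\alpha)=\pm\alpha_l$, and $\mathcal U_p$ contains no other closed component.

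Fix $\theta$, and choose $\alpha=\pm e_l$ with $\beta(\alpha)=1$. For every stochastic $W$, all entries of $y$ lie in $[-1,1]$. The equation $y=Ay$ therefore implies
$$|y_v|=1\ \Longrightarrow\ y_{v'}=s\,y_v\ \text{ for every arc $v\to v'$ of sign $s$ in }\mathcal G[A].\tag{11}$$
Apply (11) with $W=I$, starting from $u^k_p=1$. It shows that the restriction $\tau^k$ of $u^k$ to $\mathcal U_p$ is a signature for $\mathcal G[C_k]$, with $\tau^k_p=1$.

*Step 3: Contradiction.* The $\tau^k$ are not all equal, since otherwise $p$ would be coherent. After possibly exchanging $i$ and $j$, there is a path in $\mathcal G$ from $i$ to some $k$ with $\tau^k\ne\tau^i$ that uses no arc leaving $j$. Indeed, if $\tau^i\ne\tau^j$, take $k=j$. Otherwise take a shortest path from $\{i,j\}$ to an individual with a different signature.

Take $W$ with graph $\mathcal G$ and replace its row $j$ by $e_j^\top$. By (10), $y_{p,i}=y_{p,j}=u^j_p=1$. Applying (11) along the path in layer $p$ gives $y_{p,k}=1$. Since $w_{ii},w_{kk}>0$, applying (11) along $\mathcal G[C_i]$ and $\mathcal G[C_k]$ gives
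$$y_{q,i}=\tau^i_q,\qquad y_{q,k}=\tau^k_q\qquad(q\in\mathcal U_p).$$
Applying it along the path in layer $q$ gives $y_{q,i}=y_{q,k}$. So $\tau^i=\tau^k$, a contradiction. ∎

### G. Proof of Theorem 5

Apply (S1) to the derived block of $\frac1n\sum_i|C_i|$. It shows that the derived block of $\bar C$ has spectral radius below one, so $u$ exists and is unique.

Let $V_h$ be the span of the vectors $C_{i_1}\cdots C_{i_g}u-u$ with $0\le g\le h$. The identity $C_iz-u=C_i(z-u)+(C_iu-u)$ gives
$$V_{h+1}=V_1+\sum_{i}C_iV_h.\tag{12}$$
These subspaces of $\mathbb R^m$ increase, and they are constant after their first repetition. Hence $V:=V_m=V_{m+1}$, and every $C_i$ maps $u+V$ into itself. Condition (5) says that the $p$th coordinate vanishes on $V$. Computing bases by (12) tests this in polynomially many operations.

*Sufficiency.* In any population, start every individual at $u$. The axiomatic entries remain fixed, so the limit is the solution of (2) for the given $\alpha$. The set $u+V$ is closed, convex and invariant under every $C_i$, so it contains each limiting opinion vector. By (5), all limits on topic $p$ equal $u_p$. By Lemma 1, every initial condition with axiomatic values $\alpha$ has this same limit.

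*Necessity.* Suppose $(C_{i_1}\cdots C_{i_h}u)_p\ne u_p$ with $1\le h\le m$. Take $n$ individuals using $C_1,\dots,C_n$, each giving weight $1/n$ to all $n$ of them. Add a chain of $h$ individuals using $C_{i_1},\dots,C_{i_h}$, in that order. Each member of the chain gives all weight to the next, except the last, who gives weight $1/n$ to each original individual. Call the resulting matrix $W^0$.

Every derived node reaches an axiomatic node, so Lemma 2 applies to $W^0$. The solution of (2) assigns $C_ku$ to original individual $k$, because these vectors average to $\bar Cu=u$. It assigns $C_{i_1}\cdots C_{i_h}u$ to the first member of the chain. That member's opinion on $p$ differs from the average $u_p$ of the original individuals, so $y_p$ is not constant.

By continuity, $y_p$ remains nonconstant for all positive stochastic matrices sufficiently close to $W^0$. These satisfy Assumption 2, and the population has $n+h\le n+m$ individuals. ∎
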